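# On the black-box reconstruction of training data from wide neural networks and the precision it requires

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work shows that the outputs of a kernel predictor determine its training inputs. For the Laplace kernel and for neural tangent kernels (NTKs), however, the inputs have been extracted only by a nonconvex fit with no guarantee on running time. In this paper, we give a polynomial-time algorithm. In the Linear Frequency-Principle (LFP) model, the spectrum of a trained network is an exponential sum over the data multiplied by a radial filter. We show that derivatives along complex isotropic directions remove this filter exactly, even when it is unknown. In every dimension $d\ge4$, this recovers all $n$ training inputs from non-adaptive queries, for all nonconstant Gaussian scale mixtures and, on normalized data, for ReLU NTKs with biases at any depth. We then determine the output precision that reconstruction requires. When $n$ and the other parameters are polynomial in $d$, it is $\Theta(n\log d)$ bits in the worst case. For inputs of coherence $\mu\in[d^{-c},1/2]$, it is $\Theta(\lceil\log n/\log(1/\mu)\rceil\log d)$ bits. Finally, we show that on incoherent data the attack applies to two-layer ReLU networks of polynomial width trained by gradient flow.

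## 1 Introduction

Trained models can reveal their training data. This has been demonstrated when the parameters are visible (Haim et al., 2022; Loo et al., 2024), and for kernel models even when only the outputs are visible (Tramèr et al., 2016). Barzilai et al. (2025) explain the second observation. For a broad class of kernels, they prove that on the order of $nd$ values of a predictor
$$
f(x)=\sum_{i=1}^n\alpha_iK(x,x_i),\qquad x_i\in\mathbb R^d, \tag{1}
$$
determine the inputs $x_i$. Kernel regression, support vector machines, kernel density estimators and infinitely wide networks in the NTK regime all have this form.

Their guarantee concerns the global minimizers of a nonconvex loss. It leaves open whether the inputs can be found in polynomial time. It also leaves open how accurate the outputs must be. The second question is essential for neural networks, because a network of finite width agrees with (1) only approximately.

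In this work, we answer both questions. The LFP model of Luo, Ma, Xu and Zhang (2020) separates the architecture from the data in the frequency domain. With radially symmetric initial weights, the activation and the initialization enter only through radial multipliers, and the data enter only through an exponential sum. They study the multiplier in order to explain generalization. We remove it in order to read the sum. This leads to three results.

- **Theorem 1** gives a polynomial-time reconstruction algorithm that never evaluates the kernel. There is no restriction on $n$ relative to $d$.
- **Theorem 2** extends the attack to trained networks of polynomial width, with a number of queries independent of the width.
- **Theorem 3** shows that the precision in Theorem 1 is optimal up to a constant factor when the parameters are polynomial in $d$. Below it, $e^{c\sqrt d}$ adaptive queries do not find even one input.

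Section 2 reviews earlier work, and Section 3 fixes the setting. We remove the filter in Section 4, analyze the algorithm in Section 5, and prove the lower bound in Section 6. Section 7 discusses the scope of the results.

## 2 Related works

Most work on data reconstruction gives the attacker more than function values. Haim et al. (2022) and Loo et al. (2024) use the trained parameters; see also Tansley et al. (2026) for guarantees at finite width. Wang, Lee and Lei (2023) apply tensor decomposition to a gradient with respect to the parameters. The closest work to ours is Barzilai et al. (2025). They need fewer queries than we do and allow random query locations, but they use the kernel and do not bound the running time.

Special cases of (1) can be solved by Prony's method. These include Gaussian translates, which reduce to exponential sums (Peter, Plonka and Schaback, 2015), and translates of a known radial function observed through Fourier samples (Plonka and Wischerhoff, 2013). Sums of ridge functions can be identified from their derivatives (Buhmann and Pinkus, 1999; Fornasier, Vybíral and Daubechies, 2021). Laplace, Matérn and NTK predictors are neither exponential sums nor sums of $n$ ridge functions on $\mathbb R^d$. To our knowledge, no polynomial-time reconstruction from their values was known.

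Several of our tools are classical. For radial functions, Lemma 1 is a case of Hobson's formula (Hobson, 1931). Powers of isotropic linear forms were used to locate point sources by El Badia and Ha-Duong (2000). Our linear algebra is a matrix pencil method (Harshman, 1970; Hua and Sarkar, 1990). The lower bound hides a configuration with vanishing moments in a random subspace, as in the statistical query bounds of Diakonikolas et al. (2020) and Goel et al. (2020).

Our contribution is the reduction of rotation-invariant predictors to a matrix pencil through real queries, together with matching bounds on the precision.

## 3 Preliminaries

### 3.1 Problem setup

We write $r_i=|x_i|$ and $u_i=x_i/r_i$. The inputs are *$\Delta$-separated in direction* if $1-(u_i\cdot u_{i'})^2\ge\Delta^2$ for all $i\ne i'$. They have *coherence $\mu$* if $|u_i\cdot u_{i'}|\le\mu$ for all $i\neq i'$. The Gram matrix is $G=(K(x_i,x_{i'}))$.

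**Definition 1.** A *$b$-bit oracle* for $f$ answers a query $x\in\mathbb R^d$ with a number within $2^{-b}(1+|x|)$ of $f(x)$. The errors may be adversarial.

Running time counts real arithmetic operations and Gaussian samples. Throughout, $n\ge2$, $\Delta\le1$ and $\varepsilon,\delta\in(0,1/2)$. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the kernel, and never on $d$.

For complex vectors, $v\cdot v'=\sum_qv_qv'_q$ is *bilinear*, $|v|$ is the Hermitian norm, and $\partial_v=\sum_qv_q\partial_q$. A vector is *isotropic* if $v\cdot v=0$.

### 3.2 Standard estimates

**(F1)** A coordinate of a uniform unit vector in $\mathbb R^N$, $N\ge3$, has density at most $C\sqrt N$. It exceeds $t$ in modulus with probability at most $2e^{-Nt^2/2}$.

**(F2)** (Carbery and Wright, 2001.) A nonzero real polynomial $Q$ of degree at most $\ell$ in Gaussian variables satisfies $\mathbb P(|Q|\le t(\mathbb EQ^2)^{1/2})\le C\ell t^{1/\ell}$.

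**(F3)** Interpolation at $b+1$ Chebyshev nodes has Lebesgue constant at most $b+1$. By Bernstein's ellipse inequality, a polynomial of degree $b$ bounded by $1$ on $[-1,1]$ is bounded by $e$ on the disc $|z|\le1/b$.

## 4 Exact removal of the frequency filter

### 4.1 Isotropic derivatives

Integrating the simplified LFP dynamics of Luo et al. (2020) in time, from zero initial output, gives
$$
\mathcal F[f](\xi)=\gamma(|\xi|)^2\sum_{i=1}^n\alpha_ie^{-2\pi\mathrm i\,\xi\cdot x_i}.
$$
One would like to divide by $\gamma^2$ and apply Prony's method. However, $\gamma$ may be unknown, and each value of $\mathcal F[f]$ is a $d$-dimensional integral.

Both difficulties can be avoided. For isotropic $v$, the symbol $(2\pi\mathrm i\,v\cdot\xi)^k$ of $\partial_v^k$ is a harmonic polynomial. A radial multiplier does not mix spherical harmonics, so it should only rescale the contribution of each input to $\partial_v^kf(0)$. We prove this in physical space, where only rotation invariance is needed. The proof therefore applies to the exact NTK, without the approximations of the LFP model.

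**Assumption 1.** The kernel $K$ is positive semidefinite, and there is $C_0\ge2$ with the following properties.

1. For each $r\in[1/4,4]$ there is a function $\Psi_r(s,t)$, holomorphic and bounded by $C_0$ on $|s|,|t|<1/C_0$, such that $K(x,ru)=\Psi_r(x\cdot x,x\cdot u)$ for $|x|<1/C_0$ and $|u|=1$.
2. The coefficients of $\Psi_r(0,t)=\sum_kc_k(r)t^k$ satisfy $c_k(r)\ge(C_0k)^{-k}$ for $k\ge1$.
3. For unit vectors $u,u'$ and $r>0$, we have $K(ru',u)=\sum_ka_k(r)(u'\cdot u)^k$, where $a_k(r)\ge0$ and $\sum_ka_k(r)\le C_0(1+r)$.

Cauchy's estimate gives $c_k(r)\le C_0^{k+1}$. Theorem 1 uses only the first two properties.

**Lemma 1 (Isotropic derivatives).** *Let $v_1,\dots,v_k\in\mathbb C^d$ satisfy $v_j\cdot v_{j'}=0$ whenever $j\ne j'$. If all $r_i\in[1/4,4]$, then*
$$
\frac1{k!}\partial_{v_1}\cdots\partial_{v_k}f(0)=\sum_{i=1}^n\alpha_ic_k(r_i)\prod_{j=1}^k(v_j\cdot u_i).
$$

*Proof.* Put $x=\sum_jt_jv_j$. The mixed derivative is the coefficient of $t_1\cdots t_k$ in $f(x)$. Since $x\cdot x=\sum_jt_j^2\,v_j\cdot v_j$, no term of $\Psi_{r_i}$ containing its first argument contributes to this coefficient. The remaining contribution comes from $c_k(r_i)(x\cdot u_i)^k$ and equals $k!\,c_k(r_i)\prod_j(v_j\cdot u_i)$. ∎

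An isotropic vector may be repeated any number of times in Lemma 1.

### 4.2 Computation from real queries

**Lemma 2 (Derivatives from noisy values).** *Let $f$ be holomorphic and bounded by $M\ge1$ on the complex ball of radius $\varrho\le1$. Let $v,v',w$ have real and imaginary parts of norm at most $1$. Let $\mathcal D$ be $\partial_v^\ell\partial_{v'}^\ell$ or $\partial_v^\ell\partial_{v'}^\ell\partial_w$, and let $k\le b$ be its order. Then $(b+1)^6$ non-adaptive queries to a $b$-bit oracle determine $\mathcal Df(0)/k!$ in polynomial time, with error at most*
$$
CM(Ck/\varrho)^k\,2^{-b/2}.
$$

*Proof.* Define
$$
g(s)=f(s_1\operatorname{Re}v+s_2\operatorname{Im}v+s_3\operatorname{Re}v'+s_4\operatorname{Im}v'+s_5\operatorname{Re}w+s_6\operatorname{Im}w).
$$
This function is holomorphic on the polydisc of radius $\varrho/6$. Put $\rho=\varrho/24$. On $[-\rho,\rho]^6$, the homogeneous part of $g$ of degree $j$ is bounded by $M4^{-j}$. Hence the Taylor polynomial $S$ of degree $b$ is within $M4^{-b}$ of $g$ on this cube.

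Interpolate the oracle answers on the tensor Chebyshev grid by a polynomial $P$ of degree $b$ in each variable. By (F3),
$$
|P-S|\le(b+1)^6(M+2)2^{-b}\quad\text{on }[-\rho,\rho]^6.
$$
On the polydisc of radius $\rho/b$, the same bound holds with an extra factor $e^6$. By Cauchy's estimate, each coefficient of $P-S$ of total degree $k$ is at most $e^6(b+1)^6(M+2)(b/\rho)^k2^{-b}$.

In the variables $s$, we have $\partial_v=\partial_1+\mathrm i\partial_2$, and similarly for $v'$ and $w$. Thus $\mathcal Df(0)/k!$ is a combination of the degree-$k$ coefficients of $S$, with total weight at most $2^k$. Replace them by those of $P$. The claim follows from $b^k\le(Ck)^k2^{b/4}$ and $(b+1)^6\le C2^{b/4}$. ∎

Adding an intercept to $f$ does not affect this computation, because interpolation reproduces constants.

### 4.3 Common kernels

A *Gaussian scale mixture* is a kernel $K(x,x')=\phi(|x-x'|^2)$ with $\phi(q)=\int_0^\infty e^{-\omega q}\,d\nu(\omega)$, where $\nu$ is a probability measure not concentrated at $0$. Examples are the Gaussian, Laplace, Matérn and inverse multiquadric kernels.

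The *ReLU NTKs* (Jacot, Gabriel and Hongler, 2018) are built from
$$
\kappa_0(\rho)=\tfrac12+\tfrac1\pi\arcsin\rho,\qquad \kappa_1(\rho)=\tfrac1\pi+\int_0^\rho\kappa_0.
$$
Fix a depth $L\ge2$, a gain $g>0$ and bias variances $s_l\ge0$. Set $\Sigma_1=K_1=x\cdot x'+s_1$ and
$$
N_l=\sqrt{\Sigma_l(x,x)\Sigma_l(x',x')},\qquad \rho_l=\Sigma_l/N_l,
$$
$$
\Sigma_{l+1}=gN_l\kappa_1(\rho_l)+s_{l+1},\qquad K_{l+1}=\Sigma_{l+1}+g\kappa_0(\rho_l)K_l.
$$
The NTK is $K=K_L$. We say that it *has biases* if $s_1>0$, and that it is *bias-free* if all $s_l=0$.

**Lemma 3.** *Gaussian scale mixtures and ReLU NTKs with biases satisfy Assumption 1, with $C_0$ independent of $d$.*

*Proof.* For a scale mixture, $\Psi_r(s,t)=\phi(r^2+s-2rt)$. The function $\phi$ is holomorphic and bounded by $1$ on the right half-plane, which gives property 1. Moreover,
$$
c_k(r)=\frac{(2r)^k}{k!}\int \omega^ke^{-\omega r^2}\,d\nu(\omega).
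$$
Restricting the integral to a compact subinterval of $(0,\infty)$ of positive mass gives property 2. Expanding $e^{2\omega r\,u'\cdot u}$ gives property 3, with $\sum_ka_k(r)=\phi((r-1)^2)\le1$.

For the NTK, each $\Sigma_l(x,x)$ is affine in $x\cdot x$ with a positive constant term. At $x=0$ and $x'=ru$ we have $0<\rho_1<1$. Since $0<\kappa_1<1$ on $(0,1)$, the Cauchy–Schwarz inequality gives $0<\rho_l<1$ for every $l$. The functions $\kappa_0,\kappa_1$ are holomorphic in the unit disc, so compactness in $r$ gives property 1.

Both functions have nonnegative Taylor coefficients at every point of $[0,1)$. Hence, at $s=0$, every quantity in the recursion is a series in $t$ with nonnegative coefficients. Coefficient by coefficient,
$$
K_L\ \ge\ (g/2)^{L-2}\,g\,s_1\,\kappa_0(\rho'+\rho''t),
$$
where $\rho_1=\rho'+\rho''t$, and $\rho',\rho''$ are bounded away from $0$. The coefficients of $\kappa_0$ at the origin are at least $cj^{-3/2}$ for odd $j$. Using the odd $j\in\{k,k+1\}$ gives $c_k(r)\ge c^k$, which implies property 2.

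At fixed norms, the recursion likewise preserves nonnegative coefficients in $u'\cdot u$. Their sum is $K(ru,u)\le C(1+r)$, which is property 3. ∎

## 5 Reconstructing the training data

### 5.1 A matrix pencil

Let $d\ge4$ and $p=\lfloor d/2\rfloor$. Draw a uniformly random orthonormal basis $e_1,\dots,e_d$, and put
$$
w_q=e_{2q-1}+\mathrm ie_{2q}\quad(q\le p),\qquad w_{p+1}=e_d\quad\text{if $d$ is odd}.
$$
Draw independent standard complex Gaussian vectors $g_0,\dots,g_n\in\mathbb C^p$, and set $v_j=\sum_{q\le p}g_{jq}w_q/|g_j|$. Then $v_j\cdot v_{j'}=v_j\cdot w_q=0$ for all $j,j',q$. The real and imaginary parts of each $v_j$ are unit vectors.

Fix an integer $1\le\ell\le3n$. For $1\le j,j'\le n$, define
$$
(T_0)_{jj'}=\frac{\partial_{v_j}^\ell\partial_{v_{j'}}^\ell f(0)}{(2\ell)!},\qquad
(T_1)_{jj'}=\frac{\partial_{v_j}^\ell\partial_{v_{j'}}^\ell\partial_{v_0}f(0)}{(2\ell+1)!},\qquad
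(h_q)_j=\frac{\partial_{v_j}^\ell\partial_{v_1}^\ell\partial_{w_q}f(0)}{(2\ell+1)!}.
$$
Let $h_0$ be the first column of $T_0$. Lemma 2 provides estimates $\tilde T_0,\tilde T_1,\tilde h_q$ of these quantities. For the analysis, put
$$
V_{ji}=(v_j\cdot u_i)^\ell,\qquad \beta_i=\alpha_ic_{2\ell}(r_i),\qquad \lambda_i=\frac{c_{2\ell+1}(r_i)}{c_{2\ell}(r_i)},\qquad \theta_i=\lambda_i\,v_0\cdot u_i.
$$
Note that $|V_{ji}|\le1$. With $B=\operatorname{diag}(\beta_i)$ and $\Theta=\operatorname{diag}(\theta_i)$, Lemma 1 gives
$$
T_0=VBV^{\mathsf T},\qquad T_1=VB\Theta V^{\mathsf T},\qquad h_q=VB\big(V_{1i}\lambda_i\,w_q\cdot u_i\big)_{i\le n}\quad(q\ge1). \tag{2}
$$

The conditioning of this pencil is governed by the vectors $z_i=(w_q\cdot u_i)_{q\le p}\in\mathbb C^p$, through
$$
\sigma=\min_{\chi\in\mathbb C^n,\ |\chi|=1}\Big|\sum_i\chi_iz_i^{\otimes\ell}\Big|\le1.
$$

**Lemma 4 (Independence of the tensor powers).** *Each of the following holds with probability at least $1-\delta$.*

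*(i) If the inputs are $\Delta$-separated in direction and $\ell=n$, then $\sigma\ge(\Delta\delta/nd)^{Cn}$.*

*(ii) If they have coherence $\mu\in[C\sqrt{\log(n/\delta)/d},\,1/2]$ and $\ell=\lceil2\log(2n)/\log(1/\mu)\rceil$, then $\sigma\ge2^{-\ell-1}$.*

*Proof.* Write $u_{i'}=u_i\cos\varphi+u'\sin\varphi$, where $u'\perp u_i$ is a unit vector. In the random basis, $u_i$ is uniform, and $u'$ is conditionally uniform in $u_i^\perp$. Identify $\mathbb C^p$ with the first $2p$ real coordinates. Then
$$
\operatorname{dist}(z_{i'},\mathbb Cz_i)=\rho\sin\varphi,
$$
where $\rho$ is the length of the projection of $u'$ onto the Hermitian complement of $z_i$ in $\mathbb C^p$. That complement is a real subspace of $u_i^\perp$ of dimension $2p-2\ge2$ and codimension at most $2$.

(i) By (F1) and a union bound, all these distances are at least $t=c\Delta\delta/(n^2\sqrt d)$. Fix $i$. For each $i'\ne i$, choose a linear form $L_{i'}$ of norm one with $L_{i'}(z_{i'})=0$ and $|L_{i'}(z_i)|\ge t$. Choose also $L_i$ of norm one with $|L_i(z_i)|=|z_i|\ge t$. The functional $L_1\otimes\cdots\otimes L_n$ has norm one, and its value on $\sum_{i'}\chi_{i'}z_{i'}^{\otimes n}$ has modulus at least $|\chi_i|t^n$. Hence $\sigma\ge t^n/\sqrt n$.

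(ii) By (F1) and a union bound, $1-\rho^2\le\mu^2$ and $1-|z_i|^2\le\mu^2$ for all pairs. The normalized vectors $z_i/|z_i|$ therefore have Hermitian products of squared modulus at most
$$
1-\rho^2\sin^2\varphi\le2\mu^2\le\mu.
$$
The Gram matrix of their $\ell$-th tensor powers has off-diagonal entries of modulus at most $\mu^{\ell/2}\le1/(2n)$. Its least eigenvalue is thus at least $1/2$. Since $|z_i|\ge1/2$, the claim follows. ∎

**Lemma 5 (Conditioning of the pencil).** *Suppose that $|\alpha_i|\le A$ with $A\ge1$, and let $\Lambda\ge A\sigma^{-1}(nd/\delta)^{C\ell}$. With probability at least $1-\delta$ over $g_0,\dots,g_n$, for all $i\ne i'$,*
$$
\max\big\{16,\ n,\ d,\ \|V^{-1}\|,\ |V_{1i}|^{-1},\ |\beta_i|,\ |\lambda_i|,\ |\lambda_i|^{-1},\ |\theta_i-\theta_{i'}|^{-1}\big\}\le\Lambda. \tag{3}
$$
*Moreover, $|\beta_i|\ge1/\Lambda$ whenever $|\alpha_i|\ge1/A$.*

*Proof.* The bounds on $\beta_i$ and $\lambda_i$ follow from Assumption 1 and $\ell\le3n$. Each of the three events below can be given failure probability $\delta/3$.

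First, Markov's inequality gives $|g_j|^2\le Cnd/\delta$ for all $j$.

Second, condition on all rows of $V$ except row $j$, and choose a unit vector $\chi$ annihilated by them. The distance from row $j$ to their span is at least $|Q(g_j)|/|g_j|^\ell$, where $Q(g)=\sum_i\chi_i(g\cdot z_i)^\ell$. Wick's formula gives
$$
\mathbb E|Q|^2=\ell!\,\Big|\sum_i\chi_iz_i^{\otimes\ell}\Big|^2\ge\sigma^2.
$$
Apply (F2) to whichever of $\operatorname{Re}Q$ and $\operatorname{Im}Q$ has the larger second moment. A union bound gives $|Q(g_j)|\ge\sigma(c\delta/n\ell)^\ell$ for every $j$. The column norms of $V^{-1}$ are the reciprocals of these distances, which bounds $\|V^{-1}\|$.

Third, $\mathbb P(|g\cdot z|\le t|z|)\le t^2$ for fixed $z\ne0$. With $t=c\sqrt\delta/n$, we obtain
$$
|g_1\cdot z_i|\ge t|z_i|,\qquad |g_0\cdot(\lambda_iz_i-\lambda_{i'}z_{i'})|\ge t\,|\lambda_iz_i-\lambda_{i'}z_{i'}|
$$
for all $i\ne i'$. Since $|z_i|^\ell\ge\sigma$, the first inequality bounds $|V_{1i}|^{-1}$. For the second, note that any scalar $s$ with $|z_i-sz_{i'}|\le1$ satisfies
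$$
\sigma\le|z_i^{\otimes\ell}-s^\ell z_{i'}^{\otimes\ell}|\le\ell2^{\ell-1}|z_i-sz_{i'}|.
$$
Thus $|\lambda_iz_i-\lambda_{i'}z_{i'}|\ge|\lambda_i|\sigma4^{-\ell}$, which bounds the gaps between the $\theta_i$. ∎

### 5.2 The algorithm

Put $\eta=\varepsilon\Lambda^{-9}$ and $\tau=\varepsilon\Lambda^{-22}$. For a complex number $\theta$ with $|\theta|\le2\Lambda$, the procedure $\mathrm{Extract}(\theta)$ has three steps.

1. Solve the linear least squares problem
$$
\min_{\zeta\in\mathbb C^n}\ |\zeta^{\mathsf T}(\tilde T_1-\theta\tilde T_0)|^2+\tau^2|\zeta|^2\qquad\text{subject to}\quad\zeta^{\mathsf T}\tilde h_0=1.
$$
2. Reject if the problem is infeasible or the minimum exceeds $\eta^2$.
3. Otherwise, form the real vector $x$ with $w_q\cdot x=\zeta^{\mathsf T}\tilde h_q$ for $q\ge1$, taking the real part when $q=p+1$. Return $x/|x|$.

**Lemma 6 (Soundness and completeness).** *Assume (3), and suppose that $\tilde T_0,\tilde T_1$ and all $\tilde h_q$ have errors of norm at most $\tau$.*

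*(i) Any vector returned by $\mathrm{Extract}(\theta)$ is within $\varepsilon$ of $\operatorname{sign}(\lambda_i)u_i$, where $\theta_i$ is nearest to $\theta$.*

*(ii) If $|\beta_i|\ge1/\Lambda$ and $|\theta-\theta_i|\le\eta\Lambda^{-3}$, then $\mathrm{Extract}(\theta)$ does not reject.*

*Proof.* (i) Put $\chi=BV^{\mathsf T}\zeta$. Acceptance implies $\tau|\zeta|\le\eta$. By (2),
$$
|V(\Theta-\theta)\chi|\le\eta+(1+2\Lambda)\eta\le3\Lambda\eta.
$$
For $i'\ne i$ we have $|\theta_{i'}-\theta|\ge1/(2\Lambda)$, and hence $|\chi_{i'}|\le6\Lambda^3\eta$. The constraint gives $|\sum_{i'}\chi_{i'}V_{1i'}-1|\le\eta$. Therefore $|\chi_iV_{1i}-1|\le7\Lambda^4\eta$. Using (2) again,
$$
|\zeta^{\mathsf T}\tilde h_q-\lambda_i\,w_q\cdot u_i|\le14\Lambda^5\eta.
$$
Thus $|x-\lambda_iu_i|\le14\Lambda^6\eta$. After normalization, the error is at most $28\Lambda^7\eta\le\varepsilon$.

(ii) Let $\zeta_0^{\mathsf T}$ be row $i$ of $V^{-1}$ divided by $\beta_iV_{1i}$. Then
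$$
|\zeta_0|\le\Lambda^3,\qquad \zeta_0^{\mathsf T}h_0=1,\qquad |\zeta_0^{\mathsf T}(T_1-\theta T_0)|\le\Lambda^2|\theta-\theta_i|.
$$
Since $|\zeta_0^{\mathsf T}\tilde h_0|\ge1/2$, the vector $\zeta=\zeta_0/(\zeta_0^{\mathsf T}\tilde h_0)$ is feasible. Its residual is at most $2\eta/\Lambda+6\Lambda^4\tau\le\eta/2$, and $\tau|\zeta|\le\eta/2$. ∎

**Theorem 1 (Main result: polynomial-time reconstruction).** *Let $d\ge4$ and let Assumption 1 hold. Suppose that $1/4\le r_i\le4$ and $1/A\le|\alpha_i|\le A$ for all $i$. Define $b$ in one of the following ways.*

*(i) If the inputs are $\Delta$-separated in direction, let*
$$
b=\Big\lceil C\Big(n\log\frac{nd}{\Delta\delta}+\log\frac A\varepsilon\Big)\Big\rceil.
$$

*(ii) If they have coherence $\mu\in[C\sqrt{\log(n/\delta)/d},\,1/2]$, let*
$$
b=\Big\lceil C\Big(\Big\lceil\frac{\log n}{\log(1/\mu)}\Big\rceil\log\frac{nd}\delta+\log\frac A\varepsilon\Big)\Big\rceil.
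$$

*There is an algorithm that, given these parameters, makes $O((n^2+nd)b^6)$ non-adaptive queries to a $b$-bit oracle and runs in time $\operatorname{poly}(n,d,b)$. With probability at least $1-\delta$, it returns $\hat u_1,\dots,\hat u_n$ such that, after a permutation, $|\hat u_i-u_i|\le\varepsilon$ for every $i$.*

**Remark 1.** For normalized data, $u_i=x_i$. The algorithm needs nothing about $K$ except the constant $C_0$, and all queries lie within distance $1/C_0$ of the origin. A lower bound on $|\alpha_i|$ is unavoidable, since an input with $\alpha_i=0$ does not appear in (1).

**Remark 2.** The proof uses only that $f=\sum_i\alpha_i\Psi_i(x\cdot x,x\cdot u_i)$, with two conditions on each $\Psi_i$. It must be holomorphic and bounded as in Assumption 1. Also, the coefficients of $t^{2\ell}$ and $t^{2\ell+1}$ in $\Psi_i(0,t)$ must be real, with modulus at least $(\delta/nd)^{C\ell}$. If their signs are unknown, the algorithm returns each $u_i$ up to sign.

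*Proof.* 1. *Choose the parameters.* Take $\ell$ from Lemma 4, and define $\Lambda$ as in Lemma 5 using the lower bound on $\sigma$. Apply both lemmas with $\delta/2$. Then, with probability at least $1-\delta$, (3) holds and every $|\beta_i|\ge1/\Lambda$. In both cases, $b$ is at least a large constant multiple of $\log(\Lambda/\varepsilon)$.

2. *Estimate the pencil.* The function $f$ is holomorphic and bounded by $C_0nA$ on the complex ball of radius $1/C_0$. There are at most $2n^2+nd$ entries to estimate. Lemma 2 gives each within $\tau/n$, so the errors have norm at most $\tau$.

3. *Locate the eigenvalues.* By (2), $X=T_1T_0^{-1}=V\Theta V^{-1}$. Both $\|X\|$ and $\|T_0^{-1}\|$ are at most $\Lambda^3$. For $\tilde X=\tilde T_1\tilde T_0^{-1}$, we obtain
$$
\|\tilde X-X\|=\|(\tilde T_1-X\tilde T_0)\tilde T_0^{-1}\|\le4\Lambda^6\tau.
$$
Hence $\|V^{-1}\tilde XV-\Theta\|\le4\Lambda^8\tau$. The $\theta_i$ are $1/\Lambda$-separated. By Gershgorin's theorem, exactly one eigenvalue of $\tilde X$ lies within $4\Lambda^9\tau\le\eta\Lambda^{-3}/2$ of each $\theta_i$.

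4. *Extract the inputs.* Compute the roots of the characteristic polynomial of $\tilde X$ to accuracy $\eta\Lambda^{-3}/2$. This takes time polynomial in $n$ and $b$. Run $\mathrm{Extract}$ at each root. Since $\lambda_i>0$, Lemma 6 gives the claim. ∎

### 5.3 Examples: radial kernels and bias-free networks

Theorem 1 finds the directions of the inputs as seen from the origin. In the next two cases we can move the viewpoint, and two views determine the inputs.

**Corollary 1 (Radial kernels, arbitrary inputs).** *Let $K$ be a Gaussian scale mixture and $d\ge4$. Suppose that $|x_i|\le1$, that $|x_i-x_{i'}|\ge\Delta$ for $i\ne i'$, and that $1/A\le|\alpha_i|\le A$. Then all $x_i$ can be recovered within $\varepsilon$, with the precision, cost and probability of Theorem 1(i).*

*Proof.* Draw $o$ uniformly from the sphere of radius $2$, so that $1\le|x_i-o|\le3$. By (F1), with probability $1-\delta/3$, the point $o$ is at distance at least $c\delta/(n^2\sqrt d)$ from every line through two inputs. Comparing two formulas for the area of a triangle shows that the vectors $x_i-o$ are $\Delta'$-separated in direction, with $\Delta'=c\Delta\delta/(n^2\sqrt d)$.

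Put $o'=o+se$, where $s=\Delta'/20$ and $e\perp o$ is a unit vector. The directions $u$ and $u'$ of an input, seen from $o$ and $o'$, differ by at most $2s$. The directions seen from $o'$ are therefore $\Delta'/2$-separated. By translation invariance, Theorem 1 applies at both viewpoints. Run it with accuracy $c\varepsilon s$ and failure probability $\delta/3$, and match the two lists by nearest neighbors.

Write $x_i=o+ru=o'+r'u'$. Taking exterior products with $u$ and with $u'$ gives
$$
r'|u\wedge u'|=s|e\wedge u|,\qquad r|u\wedge u'|=s|e\wedge u'|.
$$
The angle between $u$ and $-o$ is at most $\pi/6$, so $|e\cdot u|\le1/2$. The first identity then gives $|u\wedge u'|\ge s/4$. The second determines $r$, and hence $x_i$, within $\varepsilon$. ∎

**Corollary 2 (Bias-free ReLU NTKs).** *Let $K$ be a bias-free ReLU NTK and $d\ge C\log(n/\delta)$. Suppose that the inputs are unit vectors, $\Delta$-separated in direction, and that $1/A\le|\alpha_i|\le A$. Then each $x_i$ can be recovered up to sign within $\varepsilon$, with the precision, cost and probability of Theorem 1(i).*

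*Proof.* Here $K(x,x_i)=|x|\,\kappa(x\cdot x_i/|x|)$. As in Lemma 3, the coefficients of $\kappa$ are nonnegative and summable, and they dominate those of $c\,t\kappa_0(t)$.

Draw a random orthonormal pair $o,e$. Put $o'=o\cos s+e\sin s$ with $s=\Delta/100$. By (F1), with probability $1-\delta/4$, both $o$ and $e$ have projections of length at most $1/100$ on every plane $\operatorname{span}(x_i,x_{i'})$.

Write $x_i=t_io+(1-t_i^2)^{1/2}\bar u_i$ with $\bar u_i\perp o$. Since $|o\wedge x_i\wedge x_{i'}|\ge\Delta/2$, the $\bar u_i$ are $\Delta/2$-separated in direction. On $o+o^\perp$, the function $f$ has the form in Remark 2, with
$$
\Psi_i(s',t)=\sqrt{1+s'}\ \kappa\Big(\frac{t_i+(1-t_i^2)^{1/2}t}{\sqrt{1+s'}}\Big).
$$
It remains to bound $H(t_i)$ away from zero, where $H=\kappa^{(k)}/k!$ and $k\in\{2n,2n+1\}$.

We use Cartan's estimate (Levin, 1996, Lecture 11). If $H$ is holomorphic and bounded by $M|H(t_0)|$ on $|t-t_0|\le6R$, then $|H|\ge|H(t_0)|M^{-C\log(2/\upsilon)}$ on $|t-t_0|\le R$, outside discs of total radius $\upsilon R$, for any $\upsilon\in(0,1)$.

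In our case, $|H|\le2^k\kappa(1)$ on $|t|\le1/2$. One of $H(0)$ and $H'(0)$ is at least $ck^{-3/2}$, so $|H(t_0)|\ge ck^{-3/2}$ for some $|t_0|\le1/100$. Take $R=1/20$ and $\upsilon=c\delta/(n\sqrt d)$. By (F1), $|H(t_i)|\ge(\delta/nd)^{Cn}$ for all $i$, both values of $k$ and both viewpoints, except with probability $\delta/4$.

Remark 2 now gives the vectors $\pm\bar u_i$ at $o$ and $\pm\bar u_i'$ at $o'$ to accuracy $c\varepsilon s$. Since $|\bar u_i-\bar u_i'|\le3s$, the lists can be matched. Finally, $x_i$ is proportional to $\bar u_i+\omega o$, where $\omega$ solves $(\bar u_i+\omega o)\wedge o'\wedge\bar u_i'=0$. This equation determines $\omega$ within $\varepsilon/4$, because $|o\wedge o'\wedge\bar u_i'|\ge s/2$. ∎

The sign cannot be recovered in general. For $L=2$, the odd part of $\kappa$ is linear. Negating any subset of inputs with $\sum\alpha_ix_i=0$ then leaves $f$ unchanged.

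### 5.4 Networks of finite width

Let $\tilde x=(x,1)$ and consider
$$
f_m(x)=\frac1{\sqrt m}\sum_{j=1}^mo_j\operatorname{ReLU}(\omega_j\cdot\tilde x),\qquad m\text{ even}.
$$
We use the antisymmetric initialization of Zhang et al. (2020). Neurons come in independent pairs, which share $\omega_j\sim\mathcal N(0,I_{d+1})$ and have output weights $+1$ and $-1$. Both layers follow gradient flow on $\frac12\sum_i(f_m(x_i)-y_i)^2$. A solution means any absolutely continuous trajectory, with $\operatorname{ReLU}'(0)\in[0,1]$. The corresponding NTK $K$ has $L=2$, $g=1/2$, $s_1=1$ and $s_2=0$.

**Theorem 2 (Reconstruction at polynomial width).** *For every $D\ge3$ there is $C=C(D)$ such that the following holds for $d\ge C$ and $m\ge d^C$. Let $n\le d^D$ unit vectors $x_i$ have coherence $d^{-1/D}$, let $|y_i|\le1$, and put $\alpha=G^{-1}y$.*

*There is an algorithm that makes $(n^2+nd)\log^Cd$ non-adaptive queries to a $\lceil C\log d\rceil$-bit oracle for the trained network and runs in time $d^C$. With probability at least $1-d^{-D}$, every vector it returns is within $d^{-D}$ of a training input, and every $x_i$ with $|\alpha_i|\ge d^{-D}$ is within $d^{-D}$ of a returned vector.*

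**Remark 3.** Uniform random inputs satisfy the coherence condition with high probability. Suppose also that, given the inputs, the labels are independent with bounded densities. Since $(G^{-1})_{ii}\ge1/G_{ii}$, we have $\mathbb P(|\alpha_i|\le t)=O(t)$. After increasing $D$, the whole training set is therefore recovered with high probability.

*Proof.* In this proof, constants may depend on $D$. We write $P$ for quantities of size $d^{O(1)}$ that do not depend on $m$.

1. *Attack the kernel predictor.* Choose a constant $k$ with $a_k(1)>0$ and $nd^{-k/D}\le1/2$. Every matrix $((x_i\cdot x_{i'})^j)$ is positive semidefinite, so $G\succeq\lambda_*I$ with $\lambda_*=a_k(1)/2$. Hence $|\alpha|\le P$.

Apply Lemmas 4(ii) and 5 with $\varepsilon=d^{-D}$, $\delta=d^{-D}/4$ and $A=\max(d^D,|\alpha|)$. They give $\ell=O(1)$ and $\Lambda\le P$. Run $\mathrm{Extract}$ on an $\eta\Lambda^{-3}$-net of the disc $|\theta|\le2\Lambda$. This net has polynomial size. Lemmas 2 and 6 give both conclusions for the predictor $f$ in (1), with $b=O(\log d)$.

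2. *Compare the network with $f$.* This is the standard lazy training argument (Du et al., 2019). Fix the queries, which do not depend on the network, and let $\mathcal X$ contain them and the training inputs. Put $e_i(t)=f_m(x_i,t)-y_i$. For almost every $t$,
$$
\partial_tf_m(x,t)=-\sum_iK^t(x,x_i)e_i(t),
$$
where $K^t$ is the empirical tangent kernel, an average over the neurons.

Suppose that each neuron has moved by at most $\rho=m^{-1/5}$. For $x,x'\in\mathcal X$, the term of neuron $j$ in $K^t(x,x')$ has then changed by at most
$$
C\rho(1+|\omega_j(0)|)+C\,\mathbf 1\{\min(|\omega_j(0)\cdot\tilde x|,|\omega_j(0)\cdot\tilde x'|)\le2\rho\}.
$$
This bound has expectation at most $C\sqrt d\,\rho$. Also, $K^0(x,x')$ has mean $K(x,x')$ and variance $O(1/m)$. By the inequalities of Markov and Chebyshev and a union bound, the following hold with probability at least $1-d^{-D}/2$:

- $\max_j|\omega_j(0)|\le Pm^{1/4}$;
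- $|K^t-K|\le Pm^{-1/5}$ on $\mathcal X\times\mathcal X$, as long as all displacements are at most $\rho$.

For $m\ge d^C$, during this time $|e(t)|\le\sqrt n\,e^{-\lambda_*t/2}$. Each neuron has speed at most $Pm^{-1/4}|e(t)|$, so its path has length at most $Pm^{-1/4}<\rho$. The bounds therefore hold for all time, and the parameters converge.

Put $\bar\alpha=-\int_0^\infty e(t)\,dt$. On $\mathcal X$,
$$
f_m(x,\infty)=\sum_i\bar\alpha_iK(x,x_i)+O(Pm^{-1/5}).
$$
Evaluating at the training inputs gives $|\bar\alpha-\alpha|\le Pm^{-1/5}$. Thus $|f_m(\cdot,\infty)-f|\le2^{-b-1}$ on $\mathcal X$ when $C$ is large. A $(b+1)$-bit oracle for the network is then a $b$-bit oracle for $f$ at every query. ∎

## 6 A matching lower bound on the precision

The hard instances below are trained models, namely kernel ridge predictors with $\alpha=(G+I)^{-1}y$ and labels $\pm1$.

**Theorem 3 (Precision lower bound).** *Let Assumption 1 hold. There are $c,C>0$ such that the following is true for $d\ge C$. Consider either of two cases.*

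*(i) $n$ is even and $b\le\frac n{16}\log_2d$.*

*(ii) $n\le\exp(d^{1/4})$ is a power of two, $d^{-c}\le\mu\le1/2$, and $b\le c\lceil\log n/\log(1/\mu)\rceil\log d$.*

*There is a random training set of $n$ unit vectors, $(2/n)$-separated in direction in case (i) and of coherence $\mu$ in case (ii), whose ridge coefficients satisfy $1/(3C_0n)\le|\alpha_i|\le1$. Its predictor has a $b$-bit oracle with the following property. For any algorithm that makes at most $N$ adaptive queries and returns at most $N$ unit vectors,*
$$
\mathbb P\big(|\hat u\cdot x_i|>d^{-1/4}\text{ for some returned }\hat u\text{ and some }i\big)\le4Ne^{-c\sqrt d}.
$$

*Proof.* We first construct unit vectors in $\mathbb R^m$, with $m\le\sqrt d/4$, and labels $y$ that form an eigenvector of $G$, such that
$$
\sum_iy_iQ(x_i)=0\qquad\text{for every polynomial $Q$ of degree less than }k. \tag{4}
$$

1. *Case (i).* Put $k=n/2$ and $m=3$. For $0\le j<n$, take
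$$
x_j=2^{-1/2}\big(1,\cos(\pi j/k),\sin(\pi j/k)\big),\qquad y_j=(-1)^j.
$$
Distinct inputs have inner product in $[0,\cos^2(\pi/n)]$, which gives the separation. Orthogonality of discrete Fourier modes gives (4). The matrix $G$ is circulant, so $y$ is an eigenvector.

2. *Case (ii).* Write $n=2^s$ and put $m=\lceil2\mu^{-2}\ln(2n)\rceil$. For small $c$ and large $d$, we have $m\le\sqrt d/4$. Given $g_1,\dots,g_m\in\mathbb F_2^s$, define
$$
x_a=m^{-1/2}\big((-1)^{a\cdot g_j}\big)_{j\le m},\qquad a\in\mathbb F_2^s.
$$
By Hoeffding's inequality and a union bound over the $n-1$ nonzero differences, some choice of the $g_j$ gives coherence $\mu$.

Put $k_0=\ln n/(16\ln(1/\mu))$ and $k=\lfloor k_0\rfloor+1$. Since $m\le5\mu^{-2}\ln n$,
$$
\sum_{j<k}\binom mj\le\Big(\frac{em}{k_0}\Big)^{k_0}\le(224\mu^{-3})^{k_0}\le\mu^{-11k_0}<n.
$$
Hence some $g_*\in\mathbb F_2^s$ is not a sum of fewer than $k$ of the $g_j$. Set $y_a=(-1)^{a\cdot g_*}$. Orthogonality of characters gives (4). The entry $G_{aa'}$ depends only on $a+a'$, so $y$ is an eigenvector.

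3. *Hide the configuration.* Embed $\mathbb R^m$ in $\mathbb R^d$ by a uniformly random linear isometry, and let $\Pi$ be the projection onto its image. The eigenvalue $\lambda_*$ of $y$ lies in $[0,2C_0n]$. Thus $\alpha=y/(1+\lambda_*)$ satisfies the stated bounds.

By (4) and property 3 of Assumption 1, the terms of degree less than $k$ cancel. So $f(0)=0$ and, for $x\ne0$,
$$
|f(x)|\le C_0n(1+|x|)\big(|\Pi x|/|x|\big)^k.
$$
For small $c$ and large $d$, both cases satisfy $C_0n\le d^{k/8}$ and $2^b\le d^{k/8}$. Consequently,
$$
|\Pi x|\le d^{-1/4}|x|\quad\Longrightarrow\quad|f(x)|\le2^{-b}(1+|x|). \tag{5}
$$
For a fixed $x$, the left side of (5) fails with probability at most
$$
\mathbb P(\chi^2_m>\sqrt d/2)+\mathbb P(\chi^2_d<d/2)\le2e^{-c\sqrt d}.
$$

4. *Choose the oracle.* Let it answer $0$ whenever Definition 1 allows, and $f(x)$ otherwise. Fix the random choices of the algorithm, and run it with every answer equal to $0$. This produces at most $2N$ queries and outputs, all independent of the embedding.

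Except with probability $4Ne^{-c\sqrt d}$, all of them satisfy the left side of (5). On this event, the actual run coincides with the simulated one. Every output then satisfies $|\hat u\cdot x_i|\le|\Pi\hat u|\le d^{-1/4}$. ∎

**Remark 4.** Case (i) also holds for the interpolant $\alpha=y/\lambda_*$, provided that $a_k(1)\ge c^k$. For ReLU NTKs with biases, this condition follows from the coefficient comparison in Lemma 3. Indeed, testing $\sum_jy_jx_j^{\otimes k}$ against the $k$-th power of $2^{-1/2}(0,1,\mathrm i)$ gives $\lambda_*\ge a_k(1)\,n4^{-k}$. Thus $|\alpha_i|\le C^k$, and (5) remains true for large $d$.

## 7 Discussion

The LFP model describes a trained wide network as a radial filter applied to its data. We have shown that this filter can be removed in polynomial time without being known. What limits the attack is the precision of the outputs. Take $n$, $A$, $1/\Delta$, $1/\varepsilon$ and $1/\delta$ polynomial in $d$. Theorems 1 and 3 then give the following thresholds.

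| Training inputs | Bits necessary and sufficient for efficient reconstruction |
|---|---|
| worst case | $\Theta(n\log d)$ |
| constant coherence $\mu\le1/2$ | $\Theta(\log n\log d)$ |
| coherence $d^{-c}$ | $\Theta(\log d)$ |

Rounding the outputs can therefore hide a specially arranged training set. On incoherent data, rounding at a sufficiently small inverse-polynomial scale does not prevent reconstruction. Neither do the fluctuations of a network whose width is a sufficiently large polynomial.

The results have several limits. The attacker chooses the queries and sees real-valued outputs, so random queries and access to class labels alone are not covered. Neither are dimensions $d\le3$, kernels without rotation invariance such as convolutional NTKs, or networks that learn features. For NTKs with biases and unnormalized inputs, we recover the directions of the inputs but not their norms. We have not optimized the polynomial factors or tested the algorithm numerically.
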